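# On Pole Consensus in Decoupled Linear Quadratic Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which closed-loop poles the agents of a decoupled linear quadratic (LQ) potential game choose in the long run. With uncorrelated initial states, each agent uses its own optimal regulator. We show that arbitrarily weak correlation changes the answer. For single-input agents of equal order, almost every game has a unique Nash equilibrium, and this equilibrium is never stationary. Either all gains converge, and give all agents the *same* closed-loop poles however different their plants are, or all gains are unbounded. With three or more agents of order $n$, the common poles are the $n$ slowest stable zeros of an explicit determinant. If this selection splits a conjugate pair, one pole of each agent keeps moving along the real line with a common Cauchy distribution, and no equilibrium with bounded gains exists. Two agents follow a different rule, with one pole for each canonical correlation of their initial states. As the correlation vanishes, every limiting pole of every agent tends to the slowest stand-alone pole in the network, provided that pole is real and strictly dominant.

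## 1 Introduction

In many networked systems, each agent controls its own plant from its own measurements, and the agents interact only through their objectives. When the resulting game has a potential [2], its Nash equilibria can be studied through a single optimization problem.

Hosseinirad, Salizzoni, Alian Porzani and Kamgarpour [1] identified such a class: finite-horizon LQ games with decoupled dynamics, decoupled state feedback and symmetric couplings. They showed that with uncorrelated initial states each agent solves its own regulator problem. For correlated initial states, they left open the uniqueness and computation of equilibria. They also proposed the infinite horizon as future work.

This raises a question about the equilibria themselves. *If the game is played for a long time, which poles do the agents end up with?* The plants never interact and the initial states decay, so one might expect each agent to return to its own regulator. We show that this is false.

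Existing long-horizon results concern other policy classes. Under full-state feedback, the fixed points and cycles of the coupled Riccati recursion correspond to stationary and periodic equilibria [3]. Decentralized games with gains required to be constant are studied in [4]. Closest to our setting, Plank and Zhang [5] construct distributed equilibria of symmetric stochastic LQ games from Riccati equations, on a finite horizon. It is classical that optimal structured gains depend on the initial covariance [6], and that time variation can help decentralized controllers [7]. To our knowledge, neither agreement of poles nor unbounded equilibrium gains has been described before.

Several tools are borrowed. Optimizing over closed-loop responses is the idea of system level synthesis [8] and sparsity invariance [9]. Products of cost blocks with covariance blocks go back to Radner [10]. Extracting dominant roots from determinants is Aitken's extension of Bernoulli's method [11]. The main work lies in showing that these determinants do not degenerate, by an argument modeled on general position theorems for curves [12]. This is not automatic: for two agents they do degenerate.

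### 1.1 Contributions

- We characterize the equilibria through one lifted regulator. For almost every game, the equilibrium is unique and is the limit of the finite-horizon equilibria (Proposition 3).
- We determine its long-run behavior for arbitrary controllable plants with invertible dynamics: pole consensus or unbounded gains (Theorems 7 and 8).
- We show that the equilibrium is never stationary, and that the long-run gains are discontinuous at zero correlation (Corollaries 9 and 10).

Section 2 defines the game. Section 3 derives the equilibrium and its modal structure. Section 4 contains the main theorems, and Section 5 concludes.

### 1.2 Notations

We write $[N]=\{1,\dots,N\}$, $\mathbb 1$ for the all-ones vector, and $s=z+z^{-1}$. The $n\times n$ blocks of $\Sigma\in\mathbb R^{Nn\times Nn}$ are $\Sigma_{ij}$. For an $N\times N$ matrix $M$, the matrix $M\circ\Sigma$ has blocks $M_{ij}\Sigma_{ij}$. A pole is *slower* than another if its modulus is larger. Polynomials converge coefficientwise. The *limiting distribution* of a sequence is the weak limit of the empirical distributions of its initial segments.

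## 2 Linear quadratic game setup

This section states the time-invariant, infinite-horizon version of the decoupled game in [1], together with two running examples.

### 2.1 Decoupled linear quadratic games

There are $N\ge2$ agents, with dynamics and losses

$$x^i_{t+1}=A^ix^i_t+b^iu^i_t,\qquad J^i=\mathbb E\sum_{t\ge0}\big(x_t^\top Q^ix_t+u_t^\top R^iu_t\big). \tag{1}$$

Here $x^i_t\in\mathbb R^n$, $u^i_t\in\mathbb R$, and $x_t,u_t$ are the joint state and action. Let $\Sigma=\mathbb E[x_0x_0^\top]$. As in [1], "uncorrelated" means that $\Sigma$ is block diagonal.

The symmetric weights satisfy conditions (C1) and (C2) of [1], namely $(Q^i)_{ij}=(Q^j)_{ij}$ and $(R^i)_{ij}=(R^j)_{ij}$. Hence $Q_{ij}=(Q^i)_{ij}$ and $R_{ij}=(R^i)_{ij}$ define symmetric matrices $Q$ and $R$.

**Assumption 1.** Each $(A^i,b^i)$ is controllable, each $A^i$ is invertible, and $Q,R,\Sigma$ are positive definite.

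A statement holds for *almost every game* if, for every choice of the plants and of $R$, it holds for Lebesgue-almost every $(Q,\Sigma)$. The *stand-alone poles* of agent $i$ are those of the optimal regulator for $(A^i,b^i,Q_{ii},R_{ii})$.

**Example 1.** Two vehicles keep a formation, with $n=1$, $A^i=b^i=1$, $R=I$, $Q_{11}=1/2$, $Q_{22}=81/10$ and $Q_{12}=-1/4$. Their stand-alone poles are $1/2$ and $1/10$.

**Example 2.** Take $N=2$, $n=1$, $A^1=1$, $A^2=2$, $b^i=1$, and $Q=R=\begin{pmatrix}1&r\\r&1\end{pmatrix}$ with $0<|r|<1$.

In both examples, $\Sigma_{11}=\Sigma_{22}=1$ and $\Sigma_{12}=\rho$.

### 2.2 Policies and Nash equilibria

A policy of agent $i$ is a sequence of row vectors $k^i=(k^i_t)_{t\ge0}$, with $u^i_t=-k^i_tx^i_t$. It defines responses $x^i_t=\Phi^i_tx^i_0$ and $u^i_t=U^i_tx^i_0$ through

$$\Phi^i_{t+1}=A^i\Phi^i_t+b^iU^i_t,\qquad \Phi^i_0=I, \tag{2}$$

with $U^i_t=-k^i_t\Phi^i_t$. The policy is *admissible* if $\Phi^i$ is square summable. Then so is $U^i$, and the losses of admissible profiles converge absolutely.

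**Definition 2.** An admissible profile is a Nash equilibrium if no agent can reduce its loss by switching to another admissible policy.

Our object of study is the closed-loop polynomial

$$\chi^i_t(z)=\det(zI-A^i+b^ik^i_t).$$

Put $\alpha_i(z)=\det(zI-A^i)$. By a change of each agent's coordinates, which preserves null sets of parameters, we take the plants in controllable canonical form. Then

$$\operatorname{adj}(zI-A^i)b^i=v(z):=(1,z,\dots,z^{n-1})^\top,\qquad \chi^i_t=\alpha_i+k^i_tv.$$

In particular, $k^i_t$ converges, or is bounded, exactly when $\chi^i_t$ is.

## 3 Equilibria and lifted poles

We first reduce the game to one regulator of order $D=Nn^2$. We then express the gains through its modes and prove two nondegeneracy properties of these modes.

### 3.1 Existence and uniqueness

Let $\Phi_t$ and $U_t$ be block diagonal with blocks $\Phi^i_t$ and $U^i_t$. As in [1], the function

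$$\Pi=\sum_{t\ge0}\Big(\operatorname{tr}(\Phi_t^\top Q\Phi_t\Sigma)+\operatorname{tr}(U_t^\top RU_t\Sigma)\Big) \tag{3}$$

is a potential, since $J^i-\Pi$ does not involve agent $i$'s responses.

The *lifted regulator* minimizes (3) subject to (2), treating $U_t$ as a free input. Its system $(\mathcal A,\mathcal B)$ consists of $n$ copies of each plant, and its weights $\mathcal Q,\mathcal R$ are positive definite. Let $\mathcal P$ be its stabilizing Riccati solution and $\mathcal K$ its optimal gain. The closed-loop matrix

$$\mathcal F=\mathcal A-\mathcal B\mathcal K=(I+\mathcal B\mathcal R^{-1}\mathcal B^\top\mathcal P)^{-1}\mathcal A$$

is stable and invertible. By the implicit function theorem, it is real analytic in $(Q,\Sigma)$. We call its eigenvalues the *lifted poles* and order them so that

$$1>|\lambda_1|\ge\dots\ge|\lambda_D|>0.$$

*Changing the initial value.* Let $S$ be invertible and block diagonal. The substitution $(\Phi,U)\mapsto(\Phi S,US)$ turns the lifted problem for $S\Sigma S^\top$ into the one for $\Sigma$ with $\Phi_0=S$. It preserves the lifted poles and the ratios $U^i_t(\Phi^i_t)^{-1}$. Moreover, $\Sigma\mapsto S\Sigma S^\top$ preserves null sets. By Fubini's theorem, **when proving a statement for almost every $\Sigma$, we may replace $\Phi_0=I$ by almost every $\Phi_0$.**

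**Proposition 3.**

(a) An admissible profile is a Nash equilibrium if and only if its responses are the optimal trajectory of the lifted regulator. This remains true if deviations must have eventually constant gains.

(b) Almost every game has exactly one Nash equilibrium, given by $k^i_t=-U^i_t(\Phi^i_t)^{-1}$ along that trajectory. Each finite-horizon truncation, with terminal weights $Q^i$, also has exactly one equilibrium. For each $t$, its gains tend to $k^i_t$ as the horizon grows.

**Proof.** (a) A minimizer of the potential is an equilibrium. For the converse, we show that responses of eventually constant policies are dense in the affine space of square-summable solutions of (2).

In canonical form, the rows of $\Phi^i_t$ are $n$ consecutive terms $y_t,\dots,y_{t+n-1}$ of a sequence of row vectors, in which $y_n,y_{n+1},\dots$ are free. If $\Phi^i_t$ is invertible, then $\Phi^i_{t+1}$ is invertible unless $y_{t+n}$ lies in a certain hyperplane. Successive perturbations of size at most $\varepsilon2^{-t}$ therefore make all $\Phi^i_t$ invertible. The perturbed trajectory is generated by the gains $-U^i_t(\Phi^i_t)^{-1}$. Switching to a fixed stabilizing gain at a late time changes it arbitrarily little in $\ell^2$.

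The potential is continuous on $\ell^2$. Thus, at an equilibrium, each agent minimizes $\Pi$ over its whole affine space. All partial derivatives of $\Pi$ vanish there, and strict convexity gives the claim.

(b) Since $\mathcal F$ is invertible, $\det\Phi^i_t$ is a nonzero polynomial in $\Phi_0$. So for almost every $\Phi_0$, all these determinants are nonzero, and the trajectory determines the gains. The same argument, including part (a), applies to every finite horizon, whose closed-loop matrices are also invertible. Convergence of the Riccati recursion gives the last assertion. ∎

### 3.2 A formula for the gains

Define the $N\times N$ matrix $p(z)$ by

$$p_{ij}(z)=v(z^{-1})^\top Q_{ij}v(z)+R_{ij}\,\alpha_i(z^{-1})\alpha_j(z).$$

**Lemma 4.** The lifted poles are the zeros, with multiplicity, of

$$\det\big(p(z)\circ\Sigma\big) \tag{4}$$

in $0<|z|<1$. An eigenvector of $\mathcal F$ for $\lambda_m$ has blocks $v(\lambda_m)(w^i_m)^\top$, where $w_m=(w^1_m,\dots,w^N_m)$ lies in the kernel of $p(\lambda_m)\circ\Sigma$.

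Suppose that the lifted poles are distinct and that $\Phi^i_t$ is invertible. Let $c_m$ be the coordinates of $\Phi_0$ in the eigenbasis. Then

$$\chi^i_t(z)=\frac{\sum_I\omega^i_I\lambda_I^t\prod_{m\in I}(z-\lambda_m)}{\sum_I\omega^i_I\lambda_I^t}, \tag{5}$$

where $I$ runs over the $n$-element subsets of $[D]$, $\lambda_I=\prod_{m\in I}\lambda_m$, and

$$\omega^i_I=\det[v(\lambda_m)]_{m\in I}\;\det[w^i_m]_{m\in I}\prod_{m\in I}c_m.$$

**Proof.** Let $G(z)=(zI-\mathcal A)^{-1}\mathcal B$. The return difference identity of the optimal regulator [13] is

$$\mathcal R+G(z^{-1})^\top\mathcal QG(z)=(I+\mathcal KG(z^{-1}))^\top(\mathcal R+\mathcal B^\top\mathcal P\mathcal B)(I+\mathcal KG(z)).$$

Put $\alpha(z)=\operatorname{blockdiag}(\alpha_i(z)I_n)$ and $E(z)=(I+\mathcal KG(z))\alpha(z)$. This is a polynomial matrix with $\det E(z)=\det(zI-\mathcal F)$. Multiplying the identity by $\alpha(z^{-1})$ on the left and $\alpha(z)$ on the right gives

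$$p(z)\circ\Sigma=E(z^{-1})^\top(\mathcal R+\mathcal B^\top\mathcal P\mathcal B)E(z),$$

which proves the first claim.

An eigenvector satisfies $\lambda\Phi^i=A^i\Phi^i+b^iU^i$. The canonical form forces $\Phi^i=v(\lambda)(w^i)^\top$ and $U^i=\alpha_i(\lambda)(w^i)^\top$. The feedback law $U=-\mathcal K\Phi$ then reads $E(\lambda)w=0$.

Finally,

$$\Phi^i_t=\sum_mc_m\lambda_m^tv(\lambda_m)(w^i_m)^\top,\qquad \chi^i_t(z)=\frac{\det(z\Phi^i_t-\Phi^i_{t+1})}{\det\Phi^i_t}.$$

Applying the Cauchy–Binet formula to both determinants gives (5). ∎

Thus each agent mixes the same pole placements, with its own coefficients $\omega^i_I$. To find the dominant term, we must know which moduli can tie and which coefficients can vanish.

### 3.3 Generic properties of the modes

We use the following freedom. For $0\le r<n$, there is a real symmetric $\Gamma_r$ with $v(z^{-1})^\top\Gamma_rv(z)=s^r$. Hence, for real symmetric $N\times N$ matrices $C_r$, adding $\sum_rC_r\otimes\Gamma_r$ to $Q$ replaces $p$ by

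$$p^C(z)=p(z)+\sum_{r=0}^{n-1}C_rs^r. \tag{6}$$

**Lemma 5.** For almost every game, $\prod_m\lambda_m^{e_m}\ne1$ for every nonzero $e\in\mathbb Z^D$. In particular, the lifted poles are distinct, and only conjugate poles have equal moduli.

**Proof.** Fix $e\neq0$. The product of $\prod_m\lambda_{\sigma(m)}^{e_m}-1$ over all permutations $\sigma$ is symmetric in the poles, and hence analytic in $(Q,\Sigma)$. The parameter set is connected, so it suffices to show that this product is not identically zero. Suppose that it is.

Write $p_{jj}(z)=\pi_j(s)$. The polynomial $\pi_j$ has degree $n$ and leading coefficient $R_{jj}\alpha_j(0)\ne0$. By (6), its other coefficients vary over an open set. Let $\mu_a$, $a\in[Nn]$, be the stable zeros of the $p_{jj}$, and put

$$s_a=\mu_a+\mu_a^{-1},\qquad\delta_a=\mu_a-\mu_a^{-1}.$$

Since $\delta_a^2=s_a^2-4$, we can fix the diagonal blocks of $Q$ so that $\delta_a/\delta_b\notin\mathbb Q$ for all $a\ne b$. The $s_a$ are then distinct.

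Let the off-diagonal blocks of $Q$ vary near zero. Take $\Sigma_{jj}=I$ and $\Sigma_{jl}=\operatorname{diag}(\rho_1,\dots,\rho_n)$ for $j\ne l$, with all $\rho_\ell$ small. Then (4) splits into $n$ factors, of which the $\ell$th is

$$\prod_jp_{jj}-\rho_\ell^2\sum_{j<l}p_{jl}p_{lj}\prod_{h\ne j,l}p_{hh}+O(\rho_\ell^3).$$

Its stable zeros are analytic in the parameters and equal $\mu_a(1+\kappa_a\rho_\ell^2+O(\rho_\ell^3))$. If $\mu_a$ belongs to agent $j$, then

$$\kappa_a=\sum_{l\ne j}\frac{p_{jl}(\mu_a)\,p_{lj}(\mu_a)}{\delta_a\,(\pi_j\pi_l)'(s_a)}.$$

One factor in the product over permutations must vanish identically on this family. Label its exponents $e_{a\ell}$. The coefficient of $\rho_\ell^2$ gives $\sum_ae_{a\ell}\kappa_a=0$, identically in the off-diagonal blocks of $Q$.

Fix $j\neq l$, and add a real polynomial $c(s)$ of degree less than $n$ to $p_{jl}$ and $p_{lj}$. The part of the identity that is quadratic in $c$ reads

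$$\sum_a\frac{e_{a\ell}}{\delta_a}\,\frac{c(s_a)^2}{(\pi_j\pi_l)'(s_a)}=0,$$

where the sum is over the $2n$ zeros of $\pi_j\pi_l$.

The squares $c^2$ span the polynomials $h$ of degree at most $2n-2$. Up to scale, the only linear relation among their values at these $2n$ points is $\sum_ah(s_a)/(\pi_j\pi_l)'(s_a)=0$. Thus $e_{a\ell}/\delta_a$ is the same for all $2n$ indices. No ratio $\delta_a/\delta_b$ is rational, so this common value is zero. Since $j,l,\ell$ were arbitrary, $e=0$, a contradiction. ∎

For $i\neq j$, the *canonical correlations* of agents $i$ and $j$ are the singular values of $\Sigma_{ii}^{-1/2}\Sigma_{ij}\Sigma_{jj}^{-1/2}$. They are distinct and nonzero for almost every $\Sigma$, and unchanged by $\Sigma\mapsto S\Sigma S^\top$.

**Lemma 6.** Let $N\ge3$ or $n=1$. For almost every game, $\det[w^i_m]_{m\in I}\ne0$ for every agent $i$ and every $n$-element set $I$.

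**Proof.** Let $\mathbb S$ be the space of complex symmetric $N\times N$ matrices. All dimensions below are complex.

*Step 1: for almost every $\Sigma$, the form $f(M)=\det(M\circ\Sigma)$ is irreducible on $\mathbb S$.*

For $N=2$ and $n=1$, it is a quadratic form of rank three. Let $N\ge3$. Reducible forms of a given degree form an algebraic set, so one symmetric $\Sigma$ with irreducible $f$ suffices. It need not be positive definite.

Take $\Sigma_{jj}=I$ for all $j$, take $\Sigma_{1j}=\Sigma_{j1}=G_j^{1/2}$ for $j\ge2$, and set the other blocks to zero. Here

$$G_2=\operatorname{diag}(1,\dots,n),\qquad G_3=I+\mathbb 1\mathbb 1^\top,\qquad G_j=I\quad(j\ge4).$$

Set $M_{22}=\dots=M_{NN}=1$ and $\xi=M_{11}-\sum_{j\ge3}M_{1j}^2$. By a Schur complement, $f$ becomes

$$\prod_{m=1}^n(\xi-mM_{12}^2)-M_{13}^2\sum_{m=1}^n\prod_{m'\ne m}(\xi-m'M_{12}^2).$$

As a polynomial in $M_{13}$, this has coprime coefficients. It is irreducible by Eisenstein's criterion at the prime $\xi-M_{12}^2$.

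The leading coefficient of $f$ in $M_{11}$ is $(M_{22}\cdots M_{NN})^n$, so the specialization preserves the degree in $M_{11}$ of every factor of $f$. In any factorization into two factors, one factor is therefore free of $M_{11}$ and divides this monomial.

But no $M_{jj}$ with $j\geq 2$ divides $f$. Indeed, $f=\pm\det G_j\ne0$ when $M_{jj}=0$, $M_{1j}=M_{j1}=1$, and the remaining entries are those of the identity. So $f$ is irreducible.

*Step 2: restricting the kernel costs one more dimension.*

Fix $i$ and a linear hyperplane $H\subset\mathbb C^n$. In $\mathbb C^{N\times N}$, define the closed algebraic cones

$$Z=\{M:\det(M\circ\Sigma)=0\},\qquad Z_H=\{M:(M\circ\Sigma)w=0\text{ for some }w\ne0\text{ with }w^i\in H\}.$$

Take $\Sigma$ as in Step 1, with distinct nonzero canonical correlations $\rho_1,\dots,\rho_n$ between $i$ and some $j\ne i$. Let $M$ be the identity with entries $(i,j)$ and $(j,i)$ replaced by $1/\rho_\ell$. The kernel of $M\circ\Sigma$ is a line, whose $i$th component is the $\ell$th canonical direction.

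These $n$ directions form a basis, so one of them lies outside $H$. Hence $Z_H\cap\mathbb S$ is a proper closed subset of the irreducible hypersurface $Z\cap\mathbb S$. It has codimension at least two in $\mathbb S$.

In every translate $M_0+\mathbb S$, the sets $Z$ and $Z_H$ still have codimensions at least one and two. This holds because an affine variety has the same dimension as its cone of directions at infinity, and these cones lie in $Z\cap\mathbb S$ and $Z_H\cap\mathbb S$ respectively.

*Step 3: a dimension count.*

Fix this $\Sigma$ and any symmetric $Q$, and let $C$ in (6) range over $\mathbb S^n$. Consider nonzero $z_1,\dots,z_n$ with distinct values $z_m+z_m^{-1}$. Call $(z_1,\dots,z_n,C)$ *bad* if the matrices $p^C(z_m)\circ\Sigma$ have nonzero kernel vectors whose $i$th components are linearly dependent. The bad set is constructible.

Fix the $z_m$. By interpolation, $C\mapsto(M_m)_m=(p^C(z_m))_m$ is an affine bijection onto a product of $n$ translates of $\mathbb S$. A bad tuple has every $M_m\in Z$, and there are two cases.

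- Some kernel has dimension at least two. Then that $M_m$ lies in $Z_H$ for any fixed $H$.
- All kernels are lines. Then some $i$th component lies in the span of the other $n-1$. So that $M_m$ lies in $Z_H$, for a hyperplane $H$ depending only on the other matrices.

In both cases, Step 2 shows that the bad $C$ have codimension at least $(n-1)+2=n+1$. Letting the $z_m$ vary adds only $n$ dimensions. Hence the $C$ that occur in bad tuples lie in a proper algebraic subset of $\mathbb S^n$, whose real points form a null set.

By Fubini's theorem, for almost every $Q$ there is no bad tuple with $C=0$. Distinct lifted poles have distinct values of $s$, so Lemmas 4 and 5 finish the proof. ∎

## 4 Long-run properties of the equilibrium

We now determine the behavior of the gains as $t\to\infty$. Two agents need separate treatment, because the conclusion of Lemma 6 fails for them when $n\ge2$.

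### 4.1 Pole consensus

**Theorem 7.** Let $N\ge3$ or $n=1$. For almost every game, exactly one of the following holds at the Nash equilibrium.

(a) $|\lambda_n|>|\lambda_{n+1}|$. All gains converge, and for every agent $i$,

$$\chi^i_t(z)=\prod_{m=1}^n(z-\lambda_m)+O\big(|\lambda_{n+1}/\lambda_n|^t\big).$$

(b) $\lambda_{n+1}=\bar\lambda_n\notin\mathbb R$. With $\varphi=\arg\lambda_n$, there are phases $\psi_i$ such that

$$\chi^i_t(z)-(z-\zeta^i_t)\prod_{m=1}^{n-1}(z-\lambda_m)\to0$$

exponentially fast, where

$$\zeta^i_t=\operatorname{Re}\lambda_n-\operatorname{Im}\lambda_n\,\tan(t\varphi+\psi_i).$$

For every agent, the gains are unbounded, and the limiting distribution of $\zeta^i_t$ is Cauchy with location $\operatorname{Re}\lambda_n$ and scale $|\operatorname{Im}\lambda_n|$.

Neither the limit in (a) nor the distribution in (b) depends on the agent, although no agent observes another's state. In (b), each agent has one real pole left with which to reproduce an oscillating mode. It can do so only by sweeping that pole through the real line.

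**Proof.** By Lemma 5, the two cases are exhaustive. Choose conjugate eigenvectors for conjugate poles and real eigenvectors for real poles. For almost every $\Phi_0$, all $c_m$ are nonzero. The determinants $\det[v(\lambda_m)]_{m\in I}$ are nonzero Vandermonde determinants. With Lemma 6, this gives $\omega^i_I\ne0$ for all $i$ and $I$.

(a) Every $I\ne[n]$ satisfies $|\lambda_I/\lambda_{[n]}|\le|\lambda_{n+1}/\lambda_n|$. The claim follows from (5).

(b) By Lemma 5, $|\lambda_I|$ is maximal for exactly two sets, $[n]$ and $[n-1]\cup\{n+1\}$. The poles $\lambda_1,\dots,\lambda_{n-1}$ are closed under conjugation, so the two corresponding terms of (5) have conjugate coefficients.

Put $\psi_i=\arg\omega^i_{[n]}$ and $\theta_t=t\varphi+\psi_i$. Divide the numerator and denominator of (5) by $2|\omega^i_{[n]}|\lambda_{[n-1]}^t|\lambda_n|^t$. For some $\eta<1$, we obtain

$$\chi^i_t(z)=\frac{\cos\theta_t\,(z-\zeta^i_t)\prod_{m<n}(z-\lambda_m)+O(\eta^t)}{\cos\theta_t+O(\eta^t)}.$$

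The product $c_1\cdots c_{n-1}$ is real. Thus, modulo $\pi$, the phase $\psi_i$ is $\arg c_n$ plus a constant independent of $\Phi_0$. The map $\Phi_0\mapsto c_n$ is real linear and onto $\mathbb C$, so a null set of phases corresponds to a null set of initial values.

By the Borel–Cantelli lemma, almost every phase satisfies $|\cos\theta_t|\ge t^{-2}$ for all large $t$. The error in (b) is then $O(t^4\eta^t)$.

Lemma 5 also shows that $\lambda_n/\bar\lambda_n$ is not a root of unity. By Weyl's theorem, $\theta_t$ is equidistributed modulo $\pi$. The tangent of a uniform angle is standard Cauchy, which gives both the distribution and the unboundedness. ∎

### 4.2 Two agents

Let $N=2$, with canonical correlations $\rho_1,\dots,\rho_n$. Let $Q(\rho)$ and $R(\rho)$ be obtained by multiplying the off-diagonal blocks of $Q$ and $R$ by $\rho$. Consider the ordinary centralized regulator for the two plants with weights $Q(\rho_\ell),R(\rho_\ell)$, and let $\nu_\ell$ be a slowest pole of it.

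**Theorem 8.** For almost every two-agent game, $\chi^1_t$ and $\chi^2_t$ have the same limiting distribution. If all $\nu_\ell$ are real, both converge exponentially to $\prod_{\ell=1}^n(z-\nu_\ell)$. Otherwise, both agents' gains are unbounded.

The agents thus take one pole from each of $n$ regulators, even when a second pole of one regulator is slower than all poles of another.

**Proof.** By a change of the initial value, take $\Sigma_{11}=\Sigma_{22}=I$ and $\Sigma_{12}=\operatorname{diag}(\rho_\ell)$. Then (3) separates over columns. The $\ell$th columns of $\Phi^1_t$ and $\Phi^2_t$ jointly follow the regulator with weights $Q(\rho_\ell),R(\rho_\ell)$. By Lemma 5, $\nu_\ell$ is simple and unique up to conjugation.

Each mode $\lambda$ of this regulator has a kernel vector $(w^1,w^2)$ of

$$\begin{pmatrix}p_{11}(\lambda)&\rho_\ell p_{12}(\lambda)\\ \rho_\ell p_{21}(\lambda)&p_{22}(\lambda)\end{pmatrix}.$$

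If $w^1=0$, then $p_{12}$ and $p_{22}$ have a common zero. By (6), this happens only for a null set of $Q$. The same holds for $w^2$. So, for almost every $\Phi_0$, every mode appears in both agents' responses.

Let $V_r(\theta)$ be the matrix with columns $\operatorname{Re}\big(e^{\mathrm i\theta_\ell}\nu_\ell^rv(\nu_\ell)\big)$, where $\theta_\ell=0$ if $\nu_\ell$ is real. Keep the dominant mode in each column. This gives invertible real diagonal matrices $\Lambda^i_t$ and some $\eta<1$ such that, for each fixed $r\geq0$,

$$\Phi^i_{t+r}\Lambda^i_t=V_r(\theta^i(t))+O(\eta^t). \tag{7}$$

Here $\theta^i_\ell(t)=t\arg\nu_\ell+\psi^i_\ell$ for nonreal $\nu_\ell$, with constant phases $\psi^i_\ell$.

The closed-loop matrix is $\Phi^i_{t+1}(\Phi^i_t)^{-1}$. If all $\nu_\ell$ are real, it converges exponentially to $V_1V_0^{-1}$, whose eigenvalues are the $\nu_\ell$.

Otherwise, Lemma 5 and Weyl's theorem show that $\theta^i(t)$ is equidistributed on the torus of free phases. The function $\det V_0(\theta)$ is a nonzero trigonometric polynomial, since its coefficients are nonzero multiples of Vandermonde determinants. Its zero set is therefore null. Hence both closed-loop matrices have the limiting distribution of $V_1(\theta)V_0(\theta)^{-1}$ with $\theta$ uniform.

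Adding $\pi$ to a free phase reverses the sign of $\det V_0$. So $V_0(\theta^*)\xi=0$ for some $\theta^*$ and some real $\xi\ne0$. Let $t\to\infty$ along times with $\theta^i(t)\to\theta^*$. If agent $i$'s gains were bounded, (7) would give $V_r(\theta^*)\xi=0$ for every $r$. This contradicts the linear independence of the geometric sequences generated by the distinct numbers among $\nu_\ell,\bar\nu_\ell$. ∎

**Example 1 continued.** Let $0<\rho<1$. The lifted system has $\mathcal A=\mathcal B=\mathcal R=I$, so $\mathcal F=g(Q\circ\Sigma)$, where

$$g(q)=1+q/2-\sqrt{q+q^2/4}.$$

The function $g$ is positive and decreasing, and $Q_{12}<0$. Hence $\mathcal F$ has positive entries. The responses stay positive, so the equilibrium exists for every such $\rho$. By Perron's theorem, both poles converge to $g(\lambda_{\min}(Q\circ\Sigma))$, which tends to $1/2$ as $\rho\to0$.

The second vehicle therefore uses the gain $0.9$ forever when $\rho=0$. For every small $\rho>0$, its gain converges to approximately $0.5$.

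**Example 2 continued.** Here $p_{11}=3-s$, $p_{22}=6-2s$ and $p_{12}p_{21}=r^2(2(s-3)^2-1)$. The determinant (4) equals

$$2(1-r^2\rho^2)(s-3)^2+r^2\rho^2.$$

For every $\rho\ne0$, the two lifted poles are nonreal. This condition is open, so case (b) of Theorem 7 occurs on a set of positive measure.

### 4.3 Stationarity and weak correlation

**Corollary 9.** For almost every game, no agent's equilibrium gain is eventually constant. In the unbounded cases of Theorems 7 and 8, the game restricted to bounded gain sequences has no Nash equilibrium.

**Proof.** The proofs above show that $c_mw^i_m\ne0$ for all $i$ and $m$. Suppose that $\chi^i_t=\chi$ for all large $t$. Then $U^i_t=-k^i_t\Phi^i_t$ gives $\sum_mc_m\chi(\lambda_m)\lambda_m^tw^i_m=0$ for those $t$. So $\chi$ has $D>n$ distinct zeros, which is impossible.

By Proposition 3(a), an equilibrium among bounded gain sequences is an equilibrium of the full game. Uniqueness gives the second claim. ∎

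**Corollary 10.** Let $\Sigma^\circ$ be block diagonal. Suppose that, among the $Nn$ stand-alone poles for $Q^\circ$ counted with multiplicity, the largest modulus is attained only by one real pole $\nu$, or only by one pair $\nu,\bar\nu$. For almost every game sufficiently close to $(Q^\circ,\Sigma^\circ)$, the following hold.

(a) If $\nu$ is real, the gains converge. The common limiting polynomial tends to $(z-\nu)^n$ as $(Q,\Sigma)\to(Q^\circ,\Sigma^\circ)$. The limiting gains are not an equilibrium even among constant gains.

(b) If $\nu$ is nonreal, $N\ge3$ and $n$ is even, the gains converge. The common limiting polynomial tends to $\big((z-\nu)(z-\bar\nu)\big)^{n/2}$.

(c) If $\nu$ is nonreal, and $N=2$ or $n$ is odd, all agents' gains are unbounded.

**Proof.** At $(Q^\circ,\Sigma^\circ)$, the determinant (4) is a multiple of $\prod_ip_{ii}^n$. Each stand-alone pole is thus repeated $n$ times among the lifted poles.

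Let $N\ge3$. If $\nu$ is real, the $n$ slowest lifted poles of a nearby game are close to $\nu$ and separated in modulus from the rest. If $\nu$ is nonreal, the $2n$ slowest form $n$ conjugate pairs, with distinct moduli by Lemma 5. Selecting $n$ of them splits a pair exactly when $n$ is odd. Now apply Theorem 7.

For $N=2$, all $\rho_\ell$ tend to zero. So each $\nu_\ell$ is close to $\nu$ or $\bar\nu$, and is real exactly when $\nu$ is. Now apply Theorem 8.

For the last claim in (a), take an agent whose stand-alone poles do not include $\nu$. At $(Q^\circ,\Sigma^\circ)$, it strictly prefers its own regulator to the gain with polynomial $(z-\nu)^n$. Losses are continuous in the parameters and in constant stabilizing gains, so this preference persists nearby. ∎

**Remark 11.** The theorems describe gains in the noise-free model, where the equilibrium states decay exponentially in every case. The late gains determine how the closed loop responds to later disturbances. For instance, apply the gains of Theorem 7(b) to a plant with independent zero-mean process noise of covariance $W\succ0$. For $t\ge1$,

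$$\mathbb E\|x^i_{t+1}\|^2\ge\frac{\lambda_{\min}(W)}{n}\,\big|\operatorname{tr}(A^i-b^ik^i_t)\big|^2.$$

The trace has a Cauchy limiting distribution. The time average of $\mathbb E\|x^i_t\|^2$ is therefore infinite, however small $W$ is.

## 5 Conclusion

We determined the long-run equilibrium of almost every decoupled LQ potential game with single-input agents of equal order, under Assumption 1. The effect of correlated initial states on the gains does not fade. The agents either converge to common closed-loop poles or use unbounded gains whose poles have a common distribution. In contrast to the fixed points of the full-state Riccati recursion [3], the limiting gains need not form a stationary equilibrium.

We have not treated agents of unequal order or with several inputs. Formula (5) extends to unequal orders, but the interpolation in Lemma 6 does not. The long-run equilibria of agents who anticipate persistent noise also remain open.
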